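# Mutual Information of the Leaky Two-State Poisson Channel beyond Markov Renewal Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gehri, Engelmann and Koeppl evaluate the mutual information (MI) of Poisson-type channels exactly when the relevant marginal processes are Markov renewal processes. We determine how far exact evaluation extends for their example of a leaky promoter, i.e., a Poisson channel with two-state Markov input and positive dark current. If the output history is reduced to the time since the last arrival and a mark with $N$ values, the least bias in the mutual information rate (MIR) has exact order $N^{-2}$. Nevertheless, the channel is solvable for all parameters. One three-term recursion yields the MIR and, for an initially active promoter, the Laplace transform of the finite-time MI, with an explicit geometric error bound. For sufficiently fast activation the MIR is given by a continued fraction. Finally, we show that for almost every deactivation rate the weak-signal expansion of the MIR diverges. If also $k_{\rm on}>k_{\rm off}+2k_J$, then for almost every such rate the MIR has a natural boundary in the leakage parameter, which excludes a formula by quadratures in that parameter.

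## I. Introduction

A promoter that switches between two activity levels and emits transcripts is a Poisson channel with a random telegraph input. If the inactive state is silent, each transcript reveals the input, and the output is a renewal process. Sinzger, Gehri and Koeppl [2] computed the MI in this case and listed leakage as an open problem. Sinzger-D'Angelo and Koeppl [3] then evaluated the leaky MIR numerically, by discretizing an equation for the stationary filter on a grid. Gehri, Engelmann and Koeppl [1] extended exact evaluation to a class of Markov renewal processes (MrPs). The leaky promoter appears in their appendix, where coarse-graining destroys the Markov renewal property.

We use this channel to locate the limits of [1]. We prove that no choice of countably many marks restores the Markov renewal property, and we find the order of the best approximation with finitely many. We then solve the channel by a different method and show that the solution cannot in general be reduced to quadratures. To our knowledge, no exact expression for this MIR was known.

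### A. Definitions and problem statement

Let $X$ be a Markov chain on $\{r,1\}$, $0<r<1$, with $X_0=1$. It moves from $r$ to $1$ at rate $a=k_{\rm on}>0$ and back at rate $b=k_{\rm off}>0$. Given $X$, the output $Y$ is a Poisson process with intensity $\lambda X_{t-}$, where $\lambda=k_J>0$. Put $\phi(z)=z\ln z$ and
$$\varepsilon=1-r,\qquad \Delta=\lambda\varepsilon,\qquad d=\lambda(r\ln r+1-r).$$
If $\lambda^Y$ denotes the intensity of $Y$ in its own filtration $\mathcal F^Y$, then [4]
$$\mathbb I_T:=\mathbb I(X_{[0,T]};Y_{[0,T]})=\int_0^T \mathbb E[\phi(\lambda X_t)]-\mathbb E[\phi(\lambda^Y_t)]\,\mathrm dt. \tag{1}$$
The MIR is $\overline{\mathbb I}=\lim_{T\to\infty}\mathbb I_T/T$.

Let $q_t=\mathbb P(X_t=r\mid\mathcal F^Y_t)$. By Snyder's filter [3, Eqs. (6), (7)], $\dot q=b-(a+b)q+\Delta q(1-q)$ between arrivals, and an arrival maps $q$ to $rq/(1-\varepsilon q)$. The odds $v_t=q_t/(1-q_t)$ therefore jump from $v$ to $rv$ at arrivals and otherwise follow $\dot v=f(v)$, where
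$$f(v)=(b-av)(1+v)+\Delta v=a(u-v)(v+s). \tag{2}$$
Here
$$\omega=\sqrt{(b-a+\Delta)^2+4ab},\qquad u=\frac{\omega+(b-a+\Delta)}{2a},\qquad s=\frac{\omega-(b-a+\Delta)}{2a}.$$
Since $f(-1)<0<f(0)$, we have $0<s<1$. The odds stay in $[0,u]$, and
$$\lambda^Y_t=\ell(v_{t-}),\qquad \ell(v)=\lambda\frac{1+rv}{1+v}=\lambda r+\frac{\Delta}{1+v}.$$
The problem is to evaluate the second expectation in (1).

### B. Outline

Sec. II gives the lower bound for Markov renewal descriptions. Sec. III contains the exact solution, and Sec. IV shows what prevents its simplification. Sec. V treats a numerical example. The theorems are proved in the appendix.

## II. A lower bound for Markov renewal descriptions

Let $V_t$ be the time since the last arrival, with $V_t=t$ before the first. Suppose that the arrivals can be given marks so that they form an MrP representing $Y$ in the sense of [1]. By the regenerative form of the intensity [5], [1, Thm. 1], $\lambda^Y_t$ is then a function of $V_t$ and the current mark. The evolution equation and the limit theorem of [1] rest on this fact.

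For any discrete random variable $Z$, the best estimate of this form is $\mathbb E[\lambda^Y_t\mid V_t,Z]$. Using it in place of $\lambda^Y_t$ raises the integrand of (1) by the *bias*
$$D_t(Z)=\mathbb E[\phi(\lambda^Y_t)]-\mathbb E\big[\phi\big(\mathbb E[\lambda^Y_t\mid V_t,Z]\big)\big]\ge0 .$$

**Theorem 1.** *There are constants $c,C>0$, depending only on $a,b,\lambda,r$, such that the following holds for all $N\ge1$ and $t\ge 2/(\omega+\lambda)$.*

*(i) If $Z$ takes at most $N$ values, then $D_t(Z)\ge c/N^2$. If $Z$ takes countably many values, then $D_t(Z)>0$.*

*(ii) Divide $[0,ru]$ into $N$ equal cells, and let $Z_t$ be the cell containing $v_{t-V_t}$, the odds just after the last arrival. Then $D_t(Z_t)\le C/N^2$.*

Hence no countable set of marks turns the arrivals into an MrP representation of $Y$. Averaging over $t$ shows that reducing the bias of the MIR to $\eta$ takes $\Theta(\eta^{-1/2})$ marks. The lower bound allows marks that depend on the entire past or change between arrivals. Quantization of the filter state, as in (ii), was used by Marzen and Crutchfield [6] to obtain upper bounds in discrete time.

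## III. Mutual information

### A. Evolution equation

For a function $F$ on $[0,u]$ write $\nu_t(F)=\mathbb E[F(v_t)/(1+v_t)]$. Define
$$\mathcal LF(v)=f(v)F'(v)+\lambda\big(F(rv)-F(v)\big)+(av-b)F(v),$$
$$H(v)=\lambda v\,r\ln r+\lambda(1+rv)\ln\frac{1+v}{1+rv}.$$

**Proposition 1.** *For $F\in C^1[0,u]$ we have $\partial_t\nu_t(F)=\nu_t(\mathcal LF)$. Moreover, $\mathbb I_T=\int_0^T\nu_t(H)\,\mathrm dt$.*

*Proof.* The generator of $v_t$ maps $P$ to $fP'+\ell\cdot(P(r\,\cdot)-P)$. For $P=F/(1+v)$ the result is
$$\frac1{1+v}\Big[fF'+\lambda F(rv)-\Big(\frac f{1+v}+\ell\Big)F\Big],$$
and $f/(1+v)+\ell=b-av+\lambda$. Dynkin's formula gives the first claim. The second follows from (1) and $(1-q)\phi(\lambda)+q\phi(\lambda r)-\phi(\ell(v))=H(v)/(1+v)$. ∎

On monomials, $\mathcal L$ is tridiagonal:
$$\mathcal Lv^n=nb\,v^{n-1}-e_nv^n-(n-1)a\,v^{n+1},\qquad e_n=n(a-b-\Delta)+b+\lambda(1-r^n). \tag{3}$$
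The Taylor coefficients of $H$ at $0$ are $H_0=0$, $H_1=d$ and
$$H_n=(-1)^{n-1}\lambda\Big(\frac{1-r^n}{n}-\frac{r-r^n}{n-1}\Big),\qquad n\ge2.$$

### B. Exact solution for all parameters

We treat finite and infinite duration together by setting
$$J(\sigma)=\sigma^2\int_0^\infty e^{-\sigma T}\,\mathbb I_T\,\mathrm dT\quad(\sigma>0),\qquad J(0)=\overline{\mathbb I}.$$
Starting from $A_0=A_1=B_0=B_1=0$, define for $n\ge1$
$$\begin{aligned}(n+1)b\,A_{n+1}&=(e_n+\sigma)A_n+(n-2)a\,A_{n-1}+H_n,\\ (n+1)b\,B_{n+1}&=(e_n+\sigma)B_n+(n-2)a\,B_{n-1}+\mathbb 1_{\{n=1\}}.\end{aligned} \tag{4}$$
For $F\in\{A,B\}$ form the Euler transform
$$\widehat F_N=\sum_{n=2}^N\binom{N-2}{n-2}s^{\,n-1}F_n .$$

**Theorem 2.** *Let $a,b,\lambda>0$, $0<r<1$ and $\sigma\ge0$. Put $p_\sigma=b/(a+b+\sigma)$ and $\xi=u/(u+s)<1$. The MIR exists, and*
$$J(\sigma)=p_\sigma\lim_{N\to\infty}\frac{\widehat A_N}{\widehat B_N}.$$
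*More precisely, for every $N\ge2$ we have $\widehat B_N\neq0$ and*
$$0\le p_\sigma\frac{\widehat A_N}{\widehat B_N}-J(\sigma)\le p_\sigma\,d\,\xi^{N-1}. \tag{5}$$

For fixed parameters, accuracy $\eta$ thus costs $O(\ln(1/\eta))$ arithmetic operations, compared with the $\Theta(\eta^{-1/2})$ marks of Sec. II. Laplace inversion of $J(\sigma)/\sigma^2$ determines $\mathbb I_T$ for every $T$.

### C. A continued fraction

For fast activation the Euler transform can be dropped.

**Theorem 3.** *The identity*
$$\overline{\mathbb I}=\frac b{a+b}\,(d+b-\rho),\qquad \rho=\cfrac{2ab}{e_2+\cfrac{1\cdot3\,ab}{e_3+\cfrac{2\cdot4\,ab}{e_4+\cfrac{3\cdot5\,ab}{e_5+\cdots}}}} \tag{6}$$
*holds if and only if $a\ge b+\Delta$.*

The closest earlier method is that of Comtet, Texier and Tourigny [7]. They derive a three-term moment recursion for a Riccati process with multiplicative Lévy noise. For non-decreasing noise they obtain the Lyapunov exponent as a continued fraction, and they point out that this can fail for other noise. Equation (3) is the counterpart of their recursion for a filter, whose jump rate depends on its state. Theorem 2 also covers the regime where the continued fraction fails, which includes slowly switching promoters.

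## IV. Limits to closed-form expressions

**Theorem 4.** *Fix $a,\lambda>0$.*

*(i) For every $b>0$ the MIR has an asymptotic expansion $\sum_{k\ge2}I_k\varepsilon^k$ as $\varepsilon\downarrow0$. For Lebesgue-almost every $b>0$, this series has radius of convergence zero.*

*(ii) Let $a>2\lambda$. For every $b\in(0,a-2\lambda)$, the function $r\mapsto\rho$ in (6) extends holomorphically to $|r|<1$. For almost every such $b$, it cannot be continued analytically across any point of $|r|=1$.*

A solution of a linear differential equation with polynomial coefficients has finitely many singular points. A function built from rational functions by arithmetic, exponentials, indefinite integrals and algebraic equations has at most countably many [13]. The term $d$ is elementary, so for almost every $b$ in (ii) the function $r\mapsto\overline{\mathbb I}$ belongs to neither class. We make no claim about definite integrals that contain $r$ as a parameter.

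By (i), the MIR is not jointly analytic in $(b,r)$ at any point with $r=1$, although all rates are positive there. In contrast, entropy rates of finite-alphabet hidden Markov chains with positive transition matrices are analytic [10]. Non-analyticity is known for a discrete-time Gaussian channel with input-dependent variance [11, Ex. 4.4].

Our proof locates poles in the expansion of $\rho$ in powers of $b$. It transfers them to almost every $b$ by the potential-theoretic argument that Ilyashenko and Pérez-Marco used for small divisor problems [12].

## V. Application – A leaky promoter

Take $a=4$, $b=\lambda=1$ and $r=1/2$. For $N=2,\dots,5$, Theorem 2 gives the upper bounds $0.030685$, $0.025723$, $0.025434$ and $0.025413$, in nats per unit time. The continued fraction gives $\overline{\mathbb I}\approx0.02541$.

The proof of (6) also applies to $r=0$, with $0\ln0=0$. For the same rates it gives $0.17649$. In this case $Y$ is a renewal process of rate $0.8$, whose holding time has differential entropy $1.22061$. The renewal formula of [1] gives the same value, $0.8\,(1.22061-1)\approx0.17649$.

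Whenever $a>b+2\lambda$, the function $\rho$ is analytic at $r=0$. A small leak then lowers the MIR by $\frac{b\lambda}{a+b}\,r\ln(1/r)+O(r)$.

## VI. Conclusion

For the leaky two-state promoter, descriptions by $N$ marks have least bias of order $N^{-2}$, whereas a three-term recursion gives the MIR exactly and converges geometrically. Exact evaluation therefore extends beyond the Markov renewal class, though in general not to a formula by quadratures. We do not know whether the exceptional null sets in Theorem 4 are empty. The recursion uses a one-dimensional filter, and leaky promoters with more states remain open.

## Appendix

### A. Notes on practical issues

For $\sigma=0$ the proofs use the initial condition only through $v_0\in[0,u]$. A stationary input has $v_0=b/a<u$, so it has the same MIR.

When switching is slow compared with $\Delta$, we have $1-\xi\sim ab/\Delta^2$, and (5) requires many terms. The sums $\widehat A_N$ and $\widehat B_N$ may involve cancellation, so exact or extended-precision arithmetic is advisable.

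### B. Proofs

#### Proof of Theorem 1

Write $\mathbb E[\lambda^Y_t\mid V_t,Z]=\Lambda(V_t,Z)$ and $S=\mathbb E[(\lambda^Y_t-\Lambda(V_t,Z))^2]$. Both intensities lie in $[\lambda r,\lambda]$, and $\phi''(z)=1/z$. Expand $\phi$ around $\Lambda(V_t,Z)$. The linear term has mean zero, so
$$\frac S{2\lambda}\le D_t(Z)\le\frac S{2\lambda r}. \tag{7}$$
Let $\Phi_t$ be the flow of $f$. Since $f'\ge-\omega$ on $[0,u]$, its spatial derivative satisfies
$$\Phi_t'(v)\ge e^{-\omega t},\qquad \Phi_t'(v)f(v)=f(\Phi_t(v)). \tag{8}$$

(i) Put $\tau=1/(\omega+\lambda)$ and $t_0=t-2\tau$. Consider the event that $(t_0,t]$ contains exactly two arrivals, at times $t_1\in(t_0,t-\tau)$ and $t_2\in(t-\tau,t)$. Given $\mathcal F^Y_{t_0}$, the sub-probability density of $(t_1,t_2)$ on this event is at least $(\lambda r)^2e^{-2\lambda\tau}$. With $y=\Phi_{t_1-t_0}(v_{t_0})$ we have
$$v_t=\Phi_{t-t_2}\big(r\,\Phi_{t_2-t_1}(ry)\big).$$
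By (8),
$$\frac{\partial v_t}{\partial t_1}=r\,\Phi'_{t-t_2}\,\Phi'_{t_2-t_1}\cdot\big(rf(y)-f(ry)\big),\qquad rf(y)-f(ry)=-\varepsilon\,(b+ary^2).$$
Thus, for fixed $v_{t_0}$ and $t_2$, the map $t_1\mapsto\lambda^Y_t$ is increasing with slope at least
$$\mu=\frac{\Delta\,r\varepsilon b\,e^{-2\omega\tau}}{(1+u)^2}.$$

The possible values of $\Lambda(V_t,Z)=\Lambda(t-t_2,Z)$ lie in a set that does not depend on $t_1$. If this set is countable, $\lambda^Y_t$ avoids it for almost every $t_1$, so $S>0$.

If the set has at most $N$ points, then $\lambda^Y_t$ is within distance $z$ of it only for a set of $t_1$ of length at most $2Nz/\mu$. The integral over $t_1$ of the squared distance is therefore at least
$$\int_0^{\mu\tau/2N}2z\Big(\tau-\frac{2Nz}\mu\Big)\mathrm dz=\frac{\mu^2\tau^3}{12N^2}.$$
Integrating over $t_2$ and using (7) proves (i) with $c=\lambda r^2e^{-2\lambda\tau}\mu^2\tau^4/24$.

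(ii) Almost surely $\lambda^Y_t=\ell(\Phi_{V_t}(\theta))$, where $\theta=v_{t-V_t}\in[0,ru]$. By (8), this is a Lipschitz function of $\theta$ with constant
$$M=\Delta\,\frac{\max_{[0,u]}f}{\min_{[0,ru]}f}<\infty,$$
whatever the value of $V_t$. Replacing $\theta$ by the midpoint of its cell gives $S\le(Mru/2N)^2$. Now apply (7). ∎

#### Proof of Theorem 2

*Step 1: averaged measures.* For $\sigma>0$ let $\nu=\sigma\int_0^\infty e^{-\sigma t}\nu_t\,\mathrm dt$. For $\sigma=0$ let $\nu$ be any weak limit point of $T^{-1}\int_0^T\nu_t\,\mathrm dt$ as $T\to\infty$. Limit points exist because $[0,u]$ is compact. Proposition 1 and $v_0=0$ give
$$\nu\big((\mathcal L-\sigma)F\big)=-\sigma F(0),\qquad F\in C^1[0,u]. \tag{9}$$
Since $\nu_t(v)=\mathbb P(X_t=r)=p_0(1-e^{-(a+b)t})$, we have $\nu(v)=p_\sigma$.

We prove (5) with $\nu(H)$ in place of $J(\sigma)$. For $\sigma>0$ the two are equal. For $\sigma=0$ the bound shows that $\nu(H)$ is the same for all limit points, so the MIR exists and equals $\nu(H)$.

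*Step 2: a basis in which $\mathcal L$ is a sub-Markov generator.* Let $x=v/(v+s)\in[0,\xi]$ and
$$G_n=(v+s)x^n=v\,x^{n-1},\qquad n\ge1.$$
For $n\ge2$, equation (2) and the identity $s(u-v)=(v+s)(u-(u+s)x)$ give
$$fG_n'=a(u-v)G_n+nau\,G_{n-1}-n\omega\,G_n .$$
From $rv+s=(v+s)(1-\varepsilon x)$ we obtain $G_n(rv)=r^n(1-\varepsilon x)^{1-n}G_n(v)$. Finally, $f(u)=0$ implies $\lambda+b-au=\ell(u)$. Hence $(\mathcal L-\sigma)G_n=\sum_{k\ge n-1}L_{nk}G_k$, uniformly on $[0,u]$, where
$$L_{n,n-1}=nau,\qquad L_{nk}=\lambda r^n\binom{k-2}{n-2}\varepsilon^{k-n}-\mathbb 1_{\{k=n\}}\big(n\omega+\ell(u)+\sigma\big)\quad(k\ge n).$$
The off-diagonal entries are non-negative, and the row sums are
$$\sum_kL_{nk}=-\big(nas+\ell(u)-\lambda r+\sigma\big)<0 .$$
By (9), the numbers $g_k=\nu(G_k)$ satisfy $\sum_kL_{nk}g_k=0$ for $n\ge2$. Also $g_1=p_\sigma$ and $0\le g_k\le p_\sigma\xi^{k-1}$.

*Step 3: expansion of $H$.* Put $\alpha=1-s$ and $\beta=1-rs$, so that $0<\alpha<\beta<1$. Substituting $v=sx/(1-x)$ yields
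$$\frac{H(v)}{v+s}=\lambda x\,r\ln r+\frac\lambda s(1-\beta x)\int_\alpha^\beta\frac{x\,\mathrm dy}{1-xy}.$$
Thus $H=\sum_{k\ge1}h_kG_k$, with $h_1=d$ and
$$h_k=-\frac\lambda s\int_\alpha^\beta y^{k-2}(\beta-y)\,\mathrm dy<0\quad(k\ge2),\qquad \sum_{k\ge2}|h_k|=\frac\lambda s\int_\alpha^\beta\frac{\beta-y}{1-y}\,\mathrm dy=d. \tag{10}$$

*Step 4: truncation.* Fix $N\ge2$. Set $\gamma_1=p_\sigma$ and $\gamma_k=0$ for $k\ge N$. Determine the remaining $\gamma_k$ from $\sum_kL_{nk}\gamma_k=0$ for $2\le n<N$. This system is strictly diagonally dominant, so it has a unique solution. We claim that
$$0\le\delta_k:=g_k-\gamma_k\le p_\sigma\xi^{N-1}\qquad\text{for all }k. \tag{11}$$
This holds for $k=1$ and $k\ge N$. For $2\le n<N$ we have
$$0=\sum_{k\ne n}L_{nk}(\delta_k-\delta_n)+\delta_n\sum_kL_{nk}.$$
At a negative minimum of $\delta$, the right side would be positive. At a maximum above $p_\sigma\xi^{N-1}$, it would be negative. This proves (11).

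*Step 5: identification.* Let $A=\sum A_nv^n$ and $B=\sum B_nv^n$ be formal power series. By (3), the recursions (4) say that
$$(\mathcal L-\sigma)A=H,\qquad(\mathcal L-\sigma)B=v=G_1 .$$
Each $G_n$ vanishes to order exactly $n$ at $0$, so formal expansions in the $G_n$ are unique. The operator $\mathcal L$ lowers the order by at most one, so it can be applied term by term. For $n\ge2$,
$$v^n=s^{n-1}(1-x)^{1-n}G_n=s^{n-1}\sum_{k\ge n}\binom{k-2}{n-2}G_k .$$
Hence $A=\sum_{n\ge2}\widehat A_nG_n$ and $B=\sum_{n\ge2}\widehat B_nG_n$. Comparing coefficients of $G_k$ gives
$$h_k=\sum_{n=2}^{k+1}\widehat A_nL_{nk},\qquad \mathbb 1_{\{k=1\}}=\sum_{n=2}^{k+1}\widehat B_nL_{nk}.$$
Multiply by $\gamma_k$ and sum over $k<N$. By the definition of $\gamma$, only the terms with $n=N$ survive:
$$\sum_kh_k\gamma_k=\widehat A_N\,Nau\,\gamma_{N-1},\qquad p_\sigma=\widehat B_N\,Nau\,\gamma_{N-1}.$$
Therefore $\widehat B_N\ne0$ and
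$$p_\sigma\frac{\widehat A_N}{\widehat B_N}-\nu(H)=\sum_kh_k(\gamma_k-g_k)=\sum_{k\ge2}|h_k|\,\delta_k .$$
Now (10) and (11) give (5). ∎

#### Proof of Theorem 3

Take $\sigma=0$ and put $m_n=\nu(v^n)$. All $m_n$ are positive because $m_1=p_0>0$. Let $\rho_n=am_{n+1}/m_n$, so that $0<\rho_n\le au$. Direct calculation gives $\mathcal L1=av-b$ and
$$H=\lambda v\,r\ln r+f-\mathcal L\big[(1+v)\ln(1+v)\big].$$
By (9), we get $bm_0=am_1$ and, for all parameters,
$$\overline{\mathbb I}=p_0\,(d+b-\rho_1). \tag{12}$$
By (3) and (9),
$$(n-1)a\,m_{n+1}+e_nm_n-nb\,m_{n-1}=0,\qquad n\ge2. \tag{13}$$
Equivalently, $\rho_{n-1}=T_n(\rho_n)$, where
$$T_n(z)=\frac{nab}{e_n+(n-1)z}.$$
The convergents of (6) are $\rho^{(n)}=T_2\circ\cdots\circ T_n(0)$.

Let $a\ge b+\Delta$. Then $e_n\ge b$, so each $T_n$ is positive and decreasing on $[0,\infty)$. Since $0<\rho_n<T_{n+1}(0)$, the number $\rho_1$ lies between $\rho^{(n)}$ and $\rho^{(n+1)}$. By the Seidel–Stern theorem [8], a continued fraction with positive numerators $\alpha_n$ and denominators $\beta_n$ converges if $\sum_n\sqrt{\beta_{n-1}\beta_n/\alpha_n}=\infty$. Here the $n$-th term is at least $\sqrt{b/a}/n$. Thus $\rho=\rho_1$, and (12) gives (6).

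Let $a<b+\Delta$, so that $u>s$. The limiting characteristic roots of (13) are $u$ and $-s$. Their moduli differ, so Perron's theorem [9] gives for each root a solution whose successive ratios tend to it. Let $y$ be the solution belonging to $-s$, which is the minimal one. By Pincherle's theorem [9], a finite limit of the continued fraction must equal $ay_2/y_1$. If this were $\rho_1$, then $y$ would be proportional to $m$. That is impossible, because $m$ is positive and $y$ eventually alternates in sign. ∎

#### Poles of the expansion in $b$

Write $e_n=E_n(r)-(n-1)b$, where
$$E_n(r)=n\big(a-\lambda(1-r)\big)+\lambda(1-r^n).$$
Expand the convergents in powers of $b$, and set $\rho^{(1)}=0$. The coefficients of $\rho^{(n)}$ are polynomials in $1/E_2,\dots,1/E_n$. Repeated use of
$$T_j(z)-T_j(z')=-\frac{j(j-1)ab\,(z-z')}{(e_j+(j-1)z)(e_j+(j-1)z')} \tag{14}$$
gives
$$\rho^{(n)}-\rho^{(n-1)}=(-1)^n\,\frac{na}{E_n}\Big(\prod_{j=2}^{n-1}\frac{j(j-1)a}{E_j^2}\Big)b^{n-1}+O(b^n). \tag{15}$$
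Hence the coefficient of $b^m$ in $\rho^{(n)}$ is the same rational function $R_m(r)$ for all $n>m$.

**Lemma 1.** *For all $a,\lambda>0$, every open disc that meets the unit circle contains a pole of some $R_m$.*

*Proof.* Suppose that no $E_n$ vanishes in such a disc. Then there are holomorphic roots $E_n^{1/n}$ on the disc, and they are uniformly bounded. By Montel's theorem, a subsequence converges to a holomorphic function $g$. The formula for $E_n$ shows that $|g(r)|=1$ for $|r|<1$, with at most one exception, and that $|g(r)|=|r|$ for $|r|>1$. The first property makes $g$ constant, which contradicts the second.

So some $E_n$ has a zero $r_0$ in the disc. Take the least $n\ge2$ with $E_n(r_0)=0$. The coefficients of $\rho^{(n-1)}$ are regular at $r_0$, so by (15) $R_{n-1}$ has a pole there. ∎

#### Proof of Theorem 4

We use two standard facts [14]. Let $Q\subset\mathbb R$ be compact with positive Lebesgue measure, hence non-polar.

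* *Bernstein's lemma.* For each bounded $Q'\subset\mathbb C$ there is $C\ge1$ such that $\sup_{Q'}|P|\le C^{\deg P}\sup_Q|P|$ for all polynomials $P$.
* *Two-constants theorem.* If $Q$ and a compact set $Q'$ lie in a bounded domain $\Omega$, there is $\vartheta\in(0,1)$ such that $\sup_{Q'}|g|\le(\sup_Q|g|)^\vartheta(\sup_\Omega|g|)^{1-\vartheta}$ for all bounded holomorphic $g$ on $\Omega$.

*Part (i), existence of the expansion.* Let $\langle\cdot\rangle$ be expectation under any limit point of the time-averaged laws of $q_t$. It annihilates the generator of $q_t$ applied to a polynomial $P$. By Taylor's formula, that generator maps $P$ to
$$(b-(a+b)q)P'(q)+\lambda\sum_{i\ge2}\frac{(-\varepsilon q(1-q))^i}{i!\,(1-\varepsilon q)^{i-1}}P^{(i)}(q).$$
The last sum equals $\sum_{l\ge2}\varepsilon^lU_lP$, uniformly for $q\in[0,1]$ and $\varepsilon\le1/2$. Here $U_lP$ is a polynomial of degree at most $\deg P+l$ that does not depend on the rates.

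Put $w=1/(a+b)\in(0,1/a)$ and $\mu_n=\langle q^n\rangle\in[0,1]$. Taking $P=q^n$ gives, for $n\ge1$ and every $K$,
$$\mu_n=(1-aw)\mu_{n-1}+\frac{\lambda w}n\sum_{2\le l<K}\varepsilon^l\langle U_lq^n\rangle+O(\varepsilon^K),$$
uniformly in $b>0$. Use induction on $K$ and, for each $K$, on $n$, starting from $\mu_0=1$. This yields
$$\mu_n=\sum_{k<K}\mu_{n,k}(w)\,\varepsilon^k+O(\varepsilon^K)$$
uniformly in $b$, where $\mu_{n,k}$ is a polynomial of degree at most $n+2k$. Indeed, the term with index $l\ge2$ contributes degree at most $1+(n+l)+2(k-l)\le n+2k$.

Since $\phi(1-z)=-z+\sum_{n\ge2}z^n/(n(n-1))$, equation (1) gives
$$\overline{\mathbb I}=\lambda\big(\mu_1\phi(1-\varepsilon)-\langle\phi(1-\varepsilon q)\rangle\big)=\lambda\sum_{n\ge2}\frac{\mu_1-\mu_n}{n(n-1)}\,\varepsilon^n .$$
So the asymptotic expansion exists uniformly in $b$, and $I_k$ is a polynomial in $w$ of degree at most $2k$.

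*Part (i), matching the two expansions.* By (12), $b\rho_1=b(d+b)-(a+b)\overline{\mathbb I}$. For bounded $b$ this equals $\sum_{k<K}c_k(b)\varepsilon^k+O(\varepsilon^K)$, where
$$c_0=b^2,\qquad c_1=0,\qquad c_k=\frac{\lambda b}{k(k-1)}-(a+b)I_k\quad(k\ge2).$$
Each $c_k$ is holomorphic in $|b|<a$.

If $b,\Delta\le a/4$, then $e_n\ge na/2$ and $f(v)\le b-av/2$ for $v\ge0$. Hence $0<\rho_K\le au\le2b$, and (14) gives $\rho_1=\rho^{(K)}+O(b^K)$ uniformly.

The functions $b\rho^{(K)}$ and $\sum_{k<K}c_k(b)\varepsilon^k$ are analytic at $(b,\varepsilon)=(0,0)$. They differ by $O((b+\varepsilon)^K)$ in the positive quadrant, so their Taylor coefficients of total degree below $K$ agree. As $K$ is arbitrary,
$$[\varepsilon^k]\,R_m(1-\varepsilon)=[b^{m+1}]\,c_k(b)\qquad\text{for all }k,m. \tag{16}$$

*Part (i), divergence.* Suppose that the series has positive radius of convergence for a non-null set of $b$. By countable subadditivity, there are an integer $M$ and a compact set of values of $w$, of positive measure, on which $|I_k|\le M^k$ for all $k\ge2$.

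Apply Bernstein's lemma with $Q'=\{|w|\le2/a\}$. It gives $M_1$ with $|c_k(b)|\le M_1^{k+1}$ for all $k$ and all complex $|b|\le a/2$. By (16) and Cauchy's estimate, every $R_m$ is then holomorphic in $|r-1|<1/M_1$. This contradicts Lemma 1.

*Part (ii), holomorphic extension.* Fix $b_0\in(0,a-2\lambda)$ and put $\delta=a-b_0-2\lambda$. For real $b\in[0,b_0]$ and complex $|r|\le1$, we have $\operatorname{Re}e_n\ge n\delta$ and $|e_n|=O(n)$ uniformly. Also $|\partial e_n/\partial b|\le n$. For small $\eta>0$ let
$$\Omega=\{|b|<\eta\}\cup\{0<|b|<b_0,\ |\arg b|<\eta\}.$$

On the disc, $|e_n|\ge n\delta/2$. If $\eta\le\delta^2/(16a)$, each $T_n$ therefore maps $\{|z|\le\delta/4\}$ into itself.

On the sector, put $\zeta=e^{-i\arg(b)/2}$. For small $\eta$ we have $\operatorname{Re}(\zeta e_n)\ge n\delta/2$. Since
$$\zeta\,T_n(z)=\frac{na|b|}{\zeta e_n+(n-1)\zeta z},$$
the map $T_n$ sends the half-plane $\operatorname{Re}(\zeta z)\ge0$ into itself, with $|T_n|\le2ab_0/\delta$ there.

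Thus the convergents are holomorphic and uniformly bounded on $\Omega\times\{|r|<1\}$. By Theorem 3 they converge on $(0,b_0)\times(0,1)$, which is a set of uniqueness. By Montel's theorem they converge locally uniformly to a bounded holomorphic function $\rho(b,r)$. Its Taylor coefficients at $b=0$ are the $R_m(r)$.

*Part (ii), natural boundary.* Suppose that $\rho(b,\cdot)$ continues across some point of the unit circle for a non-null set of $b\in(0,b_0)$. For each such $b$, there is a centre $r_0$ with rational coordinates and $|r_0|<1$ at which the series
$$\rho(b,r)=\sum_k\kappa_k(b)(r-r_0)^k$$
has radius of convergence larger than $t_0=1-|r_0|$.

By countability, we can fix one centre $r_0$, one rational $t_1>t_0$ and one integer $M$ such that $|\kappa_k|\le Mt_1^{-k}$ for all $k$ on a compact set $Q\subset(0,b_0)$ of positive measure. After enlarging $M$, Cauchy's estimate also gives $|\kappa_k|\le Mt_0^{-k}$ on $\Omega$. The two-constants theorem now yields
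$$|\kappa_k(b)|\le Mt_2^{-k}\quad\text{for }|b|\le\eta/2,\qquad t_2=t_1^\vartheta t_0^{1-\vartheta}>t_0 .$$
By Cauchy's estimate in $b$, every $R_m$ is holomorphic in $|r-r_0|<t_2$. This disc meets the unit circle, which contradicts Lemma 1. Letting $b_0$ increase to $a-2\lambda$ along a sequence completes the proof. ∎
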